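# Minimax Subgroup Generalization of Graph Neural Networks without Convexity or Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a graph neural network (GNN) varies across subgroups of test nodes. Existing theory explains this by comparing upper bounds, and it assumes conditionally independent labels. We determine the best achievable error on any subgroup, for every graph, fixed training set and hypothesis class, when the label noise is a sub-Gaussian vector with unknown dependence. Up to universal constants, this error equals a Gaussian complexity of pairwise linear tests. No convexity is assumed. For GNNs of finite width the answer is simpler. Up to constants and a doubling of the width, it is the largest fraction of the subgroup on which a random network can be large while looking like noise on the training set. This lower bound holds under any fixed positive amount of dependence, and a PAC-Bayesian bound attains it. We also prove an upper bound of the same form for every hypothesis class, given logarithmically many labelings or one labeling with independent Gaussian noise.

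## 1 Introduction

In node-level learning, a GNN is fitted to a fixed set of labeled nodes and applied to the rest of the same graph. The labeled nodes need not resemble the others, and their labels need not be independent. Some subgroups of test nodes may therefore be served much better than others.

Ma, Deng and Mei [1] gave a theoretical account of this disparity. Their PAC-Bayesian bound grows with the aggregated-feature distance from a subgroup to the training set. They also identified its restrictions: it only compares upper bounds, it needs conditionally independent labels and a particular architecture, and the training set must represent the subgroup. The underlying question remains: **given a graph, a training set and a model class, what error can be achieved on a given subgroup?**

Classical minimax theory does not answer it. Its general characterizations need either a loss measured where the data lie, or a convex class with a restricted target. A test subgroup lies outside the training set, and networks of finite width do not form a convex class.

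We answer the question for every class, after replacing independence by one of its consequences: linear statistics of the labels concentrate. This is all that the PAC-Bayesian argument of [1] takes from independence. Our contributions are the following.

1. For every hypothesis class, we characterize the minimax subgroup error up to universal constants, and show that a tournament of linear tests attains it (Theorem 1).
2. For every class, we show that logarithmically many labelings suffice to reach the error of guessing *without data* under the worst sub-Gaussian prior. One labeling with weakly dependent noise cannot do much better (Theorem 2).
3. For finite-width GNNs, one such prior characterizes the error from a single labeling, with no logarithmic factors (Theorem 3).
4. We give a PAC-Bayesian bound that attains this characterization. It holds for all trained networks and many subgroups at once (Theorem 4).

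Our upper bounds cover independent labels. The matching lower bounds need some dependence, and Section 5 determines how much exact independence can help in the Gaussian case.

## 2 Related Work

### 2.1 Generalization of Graph Neural Networks

Mao et al. [2] extend the analysis of [1] to differences in homophily. Recent node-level results use nonparametric regression [3], optimal transport [4], and inductive learning from one large graph [5]. To our knowledge, none gives matching bounds for an arbitrary fixed training set, subgroup and architecture.

### 2.2 Fairness across Subgroups

Multi-group learning [6, 7] asks one predictor to compete with a benchmark on each group. Its training and test points are exchangeable, whereas ours are fixed and may be unrelated. The loss in Theorem 4 checks residuals against linear tests, as multiaccuracy does [8].

### 2.3 Minimax and PAC-Bayesian Analysis

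Local entropy determines the risk when the loss is the metric that governs the data [9, 10]. A two-point modulus determines it for one linear functional over a convex class [11, 12], but fails for large unions of convex sets [13]. Sharp or nearly sharp results also exist for ellipsoids and related sets [14, 15], and for regular parametric models [16]. Moduli of transfer [17] apply to general classes, with lower bounds that are worst-case over distributions sharing a modulus. The general bounds of [18] match up to polynomial factors for convex models.

We borrow several ideas. Tournaments of tests go back to Le Cam and Birgé [9], and optimized affine tests are developed in [14]. Hiding a signal inside an unknown noise law appears in [19]. Lemma 3 uses the maximum-entropy Gaussian coupling of [20]. Lemma 4 rests on the optimality condition of quadratic rate-distortion theory and is related to the decompositions of [21]. Theorem 4 places its prior on directions, as in [22], and uses a duality similar to that of [23].

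## 3 Preliminaries

### 3.1 The Problem Formulation and Notations

**Semi-supervised node prediction.** The graph $G=(V,E)$, its features and the training set $V_0$ are fixed and known. A hypothesis $\theta$ in an arbitrary set $\Theta$ specifies a vector $\mu_\theta\in\mathbb R^d$ of expected training labels, and a correct class $y_\theta(v)\in\{1,\dots,K\}$ for each test node. The learner observes a *labeling*
$$Y=\mu_\theta+\xi .$$
Here $d=|V_0|$ for real or $\pm1$ labels, and $d=K|V_0|$ for one-hot labels.

**Subgroups.** Let $V_1,\dots,V_M\subseteq V\setminus V_0$ be nonempty, and put $N_m=|V_m|$ for $0\le m\le M$. The loss of a prediction $\hat y$ is $\rho_m(\hat y,y_\theta)$, the fraction of $V_m$ on which the two disagree.

**Label noise.** A random vector $X$ is *$\sigma$-sub-Gaussian* if
$$\mathbb E e^{\langle u,X\rangle}\le e^{\sigma^2|u|^2/2}\quad\text{for all }u,$$
where $|\cdot|$ is the Euclidean norm. Such a vector is centered and has covariance at most $\sigma^2I$. We use two classes of noise laws.

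- $\mathcal S_\sigma$ consists of all $\sigma$-sub-Gaussian laws. Independent $\pm1$ or one-hot labels have noise in $\mathcal S_1$, by Hoeffding's lemma.
- $\mathcal D_{\sigma,\varepsilon}$, for $0\le\varepsilon<1$, consists of the centered laws with a density $e^{-\varphi}$ satisfying
$$\sigma^{-2}I\preceq\nabla^2\varphi\preceq(1-\varepsilon^2)^{-1}\sigma^{-2}I .$$

The case $\varepsilon=0$ is independent Gaussian noise, and small $\varepsilon$ allows only weak interactions between nodes. Strong log-concavity gives $\mathcal D_{\sigma,\varepsilon}\subseteq\mathcal S_\sigma$.

**Minimax error.** For a noise class $\mathcal N$, define
$$R_m(\mathcal N)=\inf_{\hat y}\ \sup_{\theta\in\Theta,\ \mathrm{law}(\xi)\in\mathcal N}\mathbb E\,\rho_m(\hat y(Y),y_\theta),$$
where learners may randomize. We write $R^J_m(\mathcal N)$ when the learner receives $J$ labelings with independent noise vectors, each with a law in $\mathcal N$.

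### 3.2 Gaussian Comparison

Throughout, $g$ is a standard Gaussian vector. We use the following form of Talagrand's comparison theorem.

**Lemma 1** (van Handel [24]). *There is a universal constant $C_0\ge1$ such that $\mathbb E\psi(X)\le\mathbb E\psi(C_0\sigma g)$ for every $\sigma$-sub-Gaussian $X\in\mathbb R^d$ and every convex $\psi:\mathbb R^d\to\mathbb R$.*

We also use Sion's minimax theorem and the Donsker–Varadhan formula
$$\ln\mathbb E_Pe^{\psi}=\max_Q\{\mathbb E_Q\psi-D_{\rm KL}(Q\|P)\}.$$

## 4 The Minimax Bounds and Their Implications for Fairness

We first treat arbitrary classes, then specialize to GNNs and discuss fairness. The theorems are proved in Appendix A.

### 4.1 General Theorems for Subgroup Generalization

**Characterization by linear tests.** A *tournament* assigns to each ordered pair of hypotheses an affine function $T_{\theta\theta'}:\mathbb R^d\to\mathbb R$, with $T_{\theta'\theta}=-T_{\theta\theta'}$. A positive value of $T_{\theta\theta'}(Y)$ is evidence for $\theta'$ against $\theta$.

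**Definition 1** (Tournament Complexity). For finite $\Theta$, let
$$W_m(\sigma)=\inf_T\ \max_{\theta}\ \mathbb E\max_{\theta'}\big[\rho_m(y_\theta,y_{\theta'})+T_{\theta\theta'}(\mu_\theta+\sigma g)\big].$$
For infinite $\Theta$, take the supremum over finite subclasses.

The optimization over $T$ is convex. The choice $T_{\theta\theta'}(Y)=\lambda(|Y-\mu_\theta|^2-|Y-\mu_{\theta'}|^2)$ gives an offset complexity of the kind used to analyze least squares [25]. Optimizing the tests makes the bound tight.

**Theorem 1** (Minimax Subgroup Error of Any Class). *For every $\Theta$, every subgroup and every $\sigma>0$,*
$$\tfrac12W_m(\sigma)\le R_m(\mathcal S_\sigma)\le W_m(\sqrt2\,C_0\sigma).$$
*The same holds with $\rho_m$ replaced by any pseudometric on the vectors of test classes.*

The constants do not depend on the graph, the training set, the number of classes or the complexity of $\Theta$.

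**Bounds by a single prior.** A prior $\pi$ on $\Theta$ is called $\sigma$-sub-Gaussian if $\mu_\theta-\mathbb E_\pi\mu_\theta$ is $\sigma$-sub-Gaussian. Under such a prior, the signal fluctuates no more than the noise may.

**Definition 2** (Blind Error). Let
$$B_m(\sigma)=\sup_\pi\ \frac1{N_m}\sum_{v\in V_m}\Big(1-\max_k\pi\{y_\theta(v)=k\}\Big),$$
where $\pi$ ranges over finitely supported $\sigma$-sub-Gaussian priors.

The average is the error of the best guess made without data. The definition involves no learner and no posterior.

**Theorem 2** (Subgroup Error and Sub-Gaussian Priors). *For every $\Theta$, every subgroup, $\sigma>0$, $0<\varepsilon<1$ and integer $J\ge1$:*

- *(a)* $R_m(\mathcal D_{\sigma,\varepsilon})\ge(1-\varepsilon)\,B_m\big(\varepsilon\sigma/(2C_0)\big)$;
- *(b)* $R^J_m(\mathcal S_\sigma)\le B_m(2\sigma\sqrt J)+\sqrt{d\,2^{-J-1}}$;
- *(c)* $R_m(\mathcal D_{\sigma,0})\le B_m(2\sigma J)+\sqrt{d\,2^{-J-1}}$.

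Averaging $r$ labelings divides $\sigma$ by $\sqrt r$. Hence the blind error in (a) is attained, up to an additive $\delta$, from $O(\varepsilon^{-2}\log^2(2d/\delta))$ labelings.

The proof of (b) shows that, under any finitely supported prior, the data can be processed so that the posterior is nearly sub-Gaussian. The learner deliberately discards information, and each labeling halves a measure of how far the posterior is from being sub-Gaussian.

### 4.2 Subgroup Generalization Bounds for Graph Neural Networks

**The GNN model.** We now take two classes. Let $\mathcal F_b\subseteq[-1,1]^V$ be the set of bounded output vectors of an architecture of width $b$. The true network $f^*\in\mathcal F_b$ gives the expected labels, so $Y=f^*|_{V_0}+\xi$.

**Assumption 1** (Linear Read-Out). For every $b$, all $f,f'\in\mathcal F_b$ and all reals with $|s|+|t|\le1$, we have $sf+t\in\mathcal F_b$ and $(f-f')/2\in\mathcal F_{2b}$.

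This holds at any depth for GCN, GraphSAGE, GIN and aggregate-then-MLP models whose last layer is linear with a bias. The first property rescales that layer, and the second runs two networks side by side. The classes need not be convex.

For $\hat y\in\{\pm1\}^{V_m}$ and $\gamma>0$, define the *margin error*
$$\mathcal L^\gamma_m(\hat y)=\frac1{N_m}\#\{v\in V_m:\hat y_vf^*_v\le-\gamma\}.$$
It counts departures from the Bayes classifier on nodes with $|f^*_v|\ge\gamma$. For $\pm1$ labels, its integral over $\gamma\in(0,1)$ is the excess classification risk. Let $R^\gamma_m(\mathcal F_b,\mathcal N)$ be its minimax expectation.

**Definition 3** (Hidden Fraction). Let
$$A_m(\mathcal F;\sigma,\gamma)=\sup_Z\ \frac1{N_m}\sum_{v\in V_m}\Pr(|Z_v|\ge\gamma).$$
Here $Z$ ranges over finitely supported random elements of $\mathcal F$ such that $Z$ and $-Z$ have the same law and $Z|_{V_0}$ is $\sigma$-sub-Gaussian.

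Replacing $Z$ by $Z/\lambda$ shows that
$$A_m(\mathcal F_b;\lambda\sigma,\gamma)\le A_m(\mathcal F_b;\sigma,\gamma/\lambda)\qquad(\lambda\ge1).\tag{1}$$

**Theorem 3** (Minimax Subgroup Error of GNNs). *Under Assumption 1, for every graph, training set, subgroup, $\sigma>0$, $0<\gamma\le\frac12$ and $0<\varepsilon<1$,*
$$\tfrac18A_m\big(\mathcal F_b;\sigma,4C_0\gamma/\varepsilon\big)\le R^\gamma_m(\mathcal F_b,\mathcal D_{\sigma,\varepsilon})\le R^\gamma_m(\mathcal F_b,\mathcal S_\sigma)\le A_m(\mathcal F_{2b};\sigma,\gamma/3).$$
*If the labels must lie in $\{\pm1\}$ and have noise in $\mathcal S_\sigma$ with $\sigma\ge1.1$, the minimax margin error is still at least $\frac14A_m(\mathcal F_b;\sigma,8\gamma)$.*

For networks, therefore, weak dependence is already as hard as arbitrary sub-Gaussian dependence, up to the stated changes of margin and width.

**A bound for every trained network.** For a distribution $P$ on directions $u\in\mathbb R^{V_0}$, define the following convex loss of a residual $r$:
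$$\Psi_P(r)=\ln\mathbb E_{u\sim P}\big[\cosh\langle u,r\rangle\,e^{-\sigma^2|u|^2/2}\big].$$

**Theorem 4** (PAC-Bayesian Subgroup Bound for GNNs). *Under Assumption 1, fix $b$, $\sigma$, $\gamma$ and $V_1,\dots,V_M$. There is a distribution $P$, independent of the labels, with the following property. For every $f^*\in\mathcal F_b$, every noise law in $\mathcal S_\sigma$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F_b$ and all $m$ satisfy*
$$\mathcal L^\gamma_m(\operatorname{sign}f)\le A_m\Big(\mathcal F_{2b};\sigma,\frac{\gamma}{12\sqrt{\Lambda(f)}}\Big),$$
*where $\Lambda(f)=1+\max\{\Psi_P(Y-f|_{V_0}),0\}+\ln(M/\delta)$. On the same event, $\Psi_P(Y-f^*|_{V_0})\le\ln(1/\delta)$.*

Any network whose training loss is at most $\ln(1/\delta)$ thus attains the upper bound of Theorem 3 on all the subgroups, up to a factor $O(\sqrt{1+\ln(M/\delta)})$ in the margin.

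### 4.3 Implications for Fairness of Graph Neural Networks

**Disparity that no learner can remove.** With $\pm1$ labels and $\sigma\ge1.1$, suppose that
$$\tfrac14A_2(\mathcal F_b;\sigma,8\gamma)>A_1(\mathcal F_{2b};\sigma,\gamma/3).$$
Then no learner can guarantee on $V_2$ the error that can be guaranteed on $V_1$. A comparison of upper bounds cannot give this conclusion.

**Serving several subgroups.** Given tolerances $t_m>0$, apply Theorem 1 to the pseudometric $\max_m\rho_m/t_m$. This characterizes the best expected error of the worst-off subgroup, relative to its tolerance, with constants independent of $M$.

**The role of distance.** The distance $\epsilon_m$ of [1] is one way to bound the hidden fraction. Suppose that:

- the networks in $\mathcal F$ are $c$-Lipschitz in the aggregated features;
- each node of $V_m$ is assigned to a training node within distance $\epsilon_m$, and no training node receives more than $\kappa N_m/N_0$ of them;
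- $\mathcal F|_{V_0}$ is covered by $e^H$ Euclidean balls of radius $\sigma$.

Then for $\gamma>c\epsilon_m$,
$$A_m(\mathcal F;\sigma,\gamma)\le\frac{\kappa\sigma^2(1+2H)}{N_0(\gamma-c\epsilon_m)^2}.$$
To see this, let $X=Z|_{V_0}$. Each center $z$ of the cover satisfies $\mathbb E\exp\{(|X|^2-|X-z|^2)/2\sigma^2\}\le1$. Summing over centers and applying Jensen's inequality gives $\mathbb E|X|^2\le\sigma^2(1+2H)$. Markov's inequality at the assigned training nodes completes the argument.

**Training data selection.** The training set enters $A_m$ only through the sub-Gaussian constraint. Up to the slack in Theorem 3, a training set is good for a subgroup exactly when every random network that is large on the subgroup fails some linear test on the training set.

## 5 Examples

These examples relate our quantities to the classical modulus and show that the distinctions between noise models are real. Each has a single test node $v$.

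### 5.1 Convex and Non-Convex Classes

Let $\mathcal F$ be convex and symmetric, with modulus
$$\omega(r)=\sup\{f_v:f\in\mathcal F,\ |f|_{V_0}|\le r\}.$$
If $\gamma<\omega(\sigma)$, a prior $Z=\pm f$ gives $A_m=1$. If $\gamma>\omega(r)$, then $\mathbb E[Z\mid Z_v\ge\gamma]$ lies in $\mathcal F$ and has training norm above $r$. The Donsker–Varadhan formula then gives $A_m\le2e^{-r^2/2\sigma^2}$. This recovers the modulus of [11].

Without convexity, pairs of hypotheses can be misleading, as in [13]. Split $b^2$ training nodes into $b$ groups of size $b$. A hypothesis selects a set $S$ with one node from each group and a sign $s$. It has $\mu=s\mathbf 1_S$ and class $s$ at $v$. Hypotheses of opposite classes are at distance at least $\sqrt{2b}$. Yet under the uniform prior, Hoeffding's lemma gives
$$\mathbb Ee^{\langle u,\mu\rangle}\le\cosh(|u|)\,e^{|u|^2/4}\le e^{3|u|^2/4}.$$
So $B_m(\sqrt{3/2})=1/2$ for every $b$.

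### 5.2 One Labeling May Not Reach the Blind Error

Let $d=2k$. For $x\in\mathbb R^k$ with $|x|\ge k^{3/4}/2$, include a hypothesis $\mu=(x,0)$ of class 1 and a hypothesis $\mu=(x,x/\sqrt k)$ of class 2.

Draw $x\sim N(0,\sqrt k\,I)$, which meets the constraint with probability $1-o(1)$. On each coordinate pair, add Gaussian noise with covariance
$$\begin{pmatrix}1&1\\1&1+k^{-1/2}\end{pmatrix}\text{ in class 1},\qquad I\text{ in class 2}.$$
The two laws of $Y$ coincide, so $R_m(\mathcal S_{\sqrt3})\ge\frac12-o(1)$.

Now take an $L$-sub-Gaussian prior that gives each class probability at least $p$. Each class mean is within $L/\sqrt p$ of the overall mean. Comparing the last $k$ coordinates gives $|\mathbb E[x\mid\text{class 2}]|^2\le4kL^2/p$. The total conditional variance of $x$ is at most $kL^2/p$. Hence $k^{3/2}/4\le5kL^2/p$, and $B_m(L)\le20L^2/\sqrt k$.

Thus the repeated labelings in Theorem 2(b) cannot in general be replaced by one more accurate labeling.

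### 5.3 The Value of Exact Independence

Take $\mu=0$ in class 1 and $\mu\in\{\pm\tau\}^d$ in class 2. Then $B_m(\tau)=1/2$. Under independent Gaussian noise, however, $|Y|^2$ separates the classes once $\tau\gg\sigma d^{-1/4}$. Exact independence can therefore be worth a factor $d^{1/4}$ in the noise level. It is never worth more.

**Proposition 1.** *For every class and subgroup, and every $\eta>0$ with $\eta^4\le\frac12$,*
$$R_m(\mathcal D_{\sigma,0})\ge R_m(\mathcal S_{\eta\sigma d^{-1/4}})-\eta^2/2 .$$

*Proof.* Let $\tau=\eta\sigma d^{-1/4}$, and let $\xi,\xi'$ be independent copies of a $\tau$-sub-Gaussian vector. The $\chi^2$-divergence of $\xi+\sigma g$ from $\sigma g$ satisfies
$$1+\chi^2=\mathbb Ee^{\langle\xi,\xi'\rangle/\sigma^2}\le\mathbb Ee^{\tau\langle\xi,g\rangle/\sigma^2}\le\mathbb Ee^{\tau^4|g|^2/2\sigma^4}=(1-\eta^4/d)^{-d/2}\le1+\eta^4 .$$
The total variation distance is thus at most $\eta^2/2$. Add $\sigma g$ to the labeling and run a learner for Gaussian noise. ∎

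## 6 Conclusion

Under sub-Gaussian label noise of unknown dependence, the minimax error on a subgroup can be characterized for every hypothesis class. For GNNs, it is governed by how much of the subgroup a random network can affect while remaining hidden on the training set. This quantity gives lower bounds, an optimal training loss and a criterion for choosing training nodes. Computing it efficiently for practical architectures is the main open problem.

## A Proofs

### A.1 Reduction to Finite Priors

In a *discrete Bayesian problem*, a finitely supported variable $\omega$ of known law determines $\theta$. The observations $Y_1,\dots,Y_J$ take countably many values. Given $\omega$, they are independent with known laws, and each $Y_j-\mu_\theta$ is $\sqrt2\sigma$-sub-Gaussian.

**Lemma 2.** *For a bounded loss and a finite set of predictions, the minimax risk from $J$ labelings with noise in $\mathcal S_\sigma$ is at most the supremum of the Bayes risks of discrete Bayesian problems.*

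*Proof.* Round each coordinate, independently and without bias, to an adjacent point of $2\sigma\mathbb Z$. By Hoeffding's lemma, the total noise is $\sqrt2\sigma$-sub-Gaussian. Randomized rules on the rounded data form a convex set that is compact in the product topology. For each choice $\omega$ of a hypothesis and noise laws, the risk is affine in the rule, and continuous by dominated convergence. Apply the minimax theorem to rules and finitely supported priors on $\omega$. ∎

### A.2 Proof of Theorem 1

Write $\rho_{\theta\theta'}=\rho_m(y_\theta,y_{\theta'})$. We use only the pseudometric axioms.

**Upper bound.** By Lemma 2, it suffices to treat a finite class with $\sqrt2\sigma$-sub-Gaussian noise. Given a tournament, define the convex scores
$$S_\theta(Y)=\max_{\theta'}[\rho_{\theta\theta'}+T_{\theta\theta'}(Y)],$$
and let $\hat\theta$ minimize the score. If $\theta$ is the truth, antisymmetry gives
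$$2\rho_{\theta\hat\theta}\le S_\theta(Y)+S_{\hat\theta}(Y)\le2S_\theta(Y).$$
By Lemma 1, the risk is at most $\mathbb ES_\theta(\mu_\theta+\sqrt2C_0\sigma g)$. Maximize over $\theta$ and take the infimum over $T$.

**Lower bound.** It again suffices to treat a finite class. Consider all joint laws of $(\theta,\theta',g)$ in which $g$ is standard Gaussian and independent of $\theta$. To each, associate the array
$$p_{ij}=\Pr(\theta=i,\theta'=j),\qquad z_{ij}=\mathbb E\big[(\mu_\theta+\sigma g)\mathbf 1\{\theta=i,\theta'=j\}\big].$$
Such a law is described by nonnegative functions $k_{ij}(g)$ that sum to one, with $\sum_jk_{ij}$ constant for each $i$. These families form a weakly compact convex subset of Gaussian $L^2$. The arrays $(p,z)$ therefore form a compact convex set $\mathcal K$.

For fixed $T$, the objective in Definition 1 equals
$$\max_{\mathcal K}\ \mathbb E[\rho_{\theta\theta'}+T_{\theta\theta'}(\mu_\theta+\sigma g)].$$
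Writing $T_{ij}(Y)=a_{ij}+\langle w_{ij},Y\rangle$, the expectation is
$$\sum_{i,j}p_{ij}\rho_{ij}+\sum_{i<j}\big[a_{ij}(p_{ij}-p_{ji})+\langle w_{ij},z_{ij}-z_{ji}\rangle\big].$$
Exchange the infimum over $T$ with the maximum over $\mathcal K$. The infimum is $-\infty$ unless both $p$ and $z$ are symmetric. Hence some joint law has symmetric $p$ and $z$, and satisfies $\mathbb E\rho_{\theta\theta'}=W_m(\sigma)$.

Under this law, set $Y=z_{\theta\theta'}/p_{\theta\theta'}$. Then
$$Y-\mu_\theta=\sigma\,\mathbb E[g\mid\theta,\theta'],$$
which is $\sigma$-sub-Gaussian given $\theta$, by Jensen's inequality. So $Y$ is an admissible labeling. By symmetry, $(\theta,Y)$ and $(\theta',Y)$ have the same law. Every learner therefore satisfies
$$2\,\mathbb E\rho_m(\hat y,y_\theta)=\mathbb E[\rho_m(\hat y,y_\theta)+\rho_m(\hat y,y_{\theta'})]\ge W_m(\sigma).\qquad∎$$

### A.3 Proof of Theorem 2(a)

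We first hide a sub-Gaussian prior inside weakly dependent noise.

**Lemma 3.** *Let $0<\varepsilon<1$, and let $\pi$ be a finitely supported $\varepsilon\sigma/(2C_0)$-sub-Gaussian prior with $\mathbb E_\pi\mu_\theta=\bar\mu$. There is a joint law of $(\theta,Y)$ such that:*

1. *$\theta\sim\pi$ and $Y\sim N(\bar\mu,\sigma^2I)$.*
2. *Given $\theta$, the law of $Y-\mu_\theta$ lies in $\mathcal D_{\sigma,\varepsilon}$.*
3. *If an event of probability $p$ is determined by $\theta$, and an event of probability $q$ is determined by $Y$ and independent randomness, their intersection has probability at most $pq+\varepsilon\sqrt{p(1-p)q(1-q)}$.*

*Proof.* Restrict to the support of $\pi$, and put $X_\theta=(\mu_\theta-\bar\mu)/(\varepsilon\sigma)$. For families $\ell=(\ell_\theta)$ of affine functions on $\mathbb R^d$, define
$$F(\ell)=\mathbb E\ln\sum_\theta\pi_\theta e^{\ell_\theta(g)}-\sum_\theta\pi_\theta\ell_\theta(X_\theta).$$
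Both $g$ and $X$ are centered, so adding a common affine function leaves $F$ unchanged. We may therefore minimize over the subspace $\sum_\theta\pi_\theta\ell_\theta=0$.

On this subspace, $\psi=\max_\theta\ell_\theta$ is nonnegative. Since $2X$ is $1/C_0$-sub-Gaussian, Lemma 1 gives
$$\sum_\theta\pi_\theta\ell_\theta(X_\theta)=\tfrac12\sum_\theta\pi_\theta\ell_\theta(2X_\theta)\le\tfrac12\mathbb E\psi(2X)\le\tfrac12\mathbb E\psi(g).$$
Thus $F(\ell)\ge\frac12\mathbb E\psi(g)+\ln\min_\theta\pi_\theta$. The map $\ell\mapsto\mathbb E\psi(g)$ is continuous, positively homogeneous, and positive for $\ell\ne0$. So $F$ attains its minimum.

At a minimizer, let
$$k_\theta(x)=\frac{\pi_\theta e^{\ell_\theta(x)}}{\sum_j\pi_je^{\ell_j(x)}}.$$
These functions are log-concave. The first-order conditions read $\mathbb Ek_\theta(g)=\pi_\theta$ and $\mathbb E[g\,k_\theta(g)]=\pi_\theta X_\theta$. Given $g$, draw $\theta$ with probabilities $k_\theta(g)$. With an independent standard Gaussian $g'$, set
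$$H=\varepsilon g+\sqrt{1-\varepsilon^2}\,g',\qquad Y=\bar\mu+\sigma H .$$
This gives the first claim, and $\mathbb E[Y\mid\theta]=\mu_\theta$.

Given $\theta$, the density of $H$ is proportional to
$$e^{-|h|^2/2}\,\mathbb E\,k_\theta\big(\varepsilon h+\sqrt{1-\varepsilon^2}\,g\big).$$
The second factor is log-concave by Prékopa's theorem, so the negative log-density has Hessian at least $I$. The same law is a convolution with $N(0,(1-\varepsilon^2)I)$. Its Hessian therefore equals $(1-\varepsilon^2)^{-1}I$ minus a positive multiple of a covariance matrix. This proves the second claim.

Finally, $\theta$ and $H$ are independent given $g$, and the Gaussian pair $(g,H)$ has maximal correlation $\varepsilon$ by Gebelein's inequality. This proves the third claim. ∎

Apply Lemma 3, and fix a learner and a node $v$. Let $p_k=\Pr(y_\theta(v)=k)$ and $q_k=\Pr(\hat y_v=k)$. Since
$$\sqrt{p_k(1-p_k)q_k(1-q_k)}\le\tfrac12(p_k+q_k)-p_kq_k,$$
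the error probability at $v$ is at least
$$(1-\varepsilon)\Big(1-\sum_kp_kq_k\Big)\ge(1-\varepsilon)\big(1-\max_kp_k\big).$$
Average over $V_m$ and take the supremum over $\pi$. ∎

### A.4 Proof of Theorem 2(b) and 2(c)

Let $\omega\sim\pi$ be finitely supported, and let $\mu=\mu(\omega)$. For $s>0$ and a finite-valued variable $U$ jointly distributed with $\omega$, define
$$\Gamma_s(U)=\frac{\mathbb E\,|\mathbb E[\mu\mid U]-\mathbb E\mu|^2}{2s}-I(\omega;U),\qquad\Delta_s(\pi)=\sup_U\Gamma_s(U).$$
The *defect* $\Delta_s$ is nonnegative, nonincreasing in $s$, and at most $\mathbb E|\mu-\mathbb E\mu|^2/2s$. Write $\pi_U$ for the posterior given $U$. Both terms of $\Gamma_s$ obey a chain rule, so
$$\Gamma_s(U)+\mathbb E\Delta_s(\pi_U)\le\Delta_s(\pi).\tag{2}$$

The supremum is attained. Indeed, a choice of $U$ is a finite decomposition $\pi=\sum_jq_j\pi_j$, and $\Gamma_s(U)$ is the average of a continuous function of the $\pi_j$. The graph of that function has a compact convex hull.

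**Lemma 4** (Small Defect). *There is a $\sqrt{2s}$-sub-Gaussian prior $\nu$ with $D_{\rm KL}(\nu\|\pi)\le\Delta_s(\pi)$.*

*Proof.* Let $U$ maximize $\Gamma_{2s}$. Then
$$\Delta_s(\pi)\ge\Gamma_s(U)=2\Gamma_{2s}(U)+I(\omega;U)\ge I(\omega;U).$$
Hence some posterior $\nu=\pi_U$ satisfies the required divergence bound. By (2), it also has $\Delta_{2s}(\nu)=0$.

For any $\nu'\ll\nu$ and small $\alpha>0$, write $\nu=\alpha\nu'+(1-\alpha)\nu''$. Then $D_{\rm KL}(\nu''\|\nu)=O(\alpha^2)$. This decomposition has $\Gamma_{2s}\le0$, so dividing by $\alpha$ and letting $\alpha\to0$ gives
$$|\mathbb E_{\nu'}\mu-\mathbb E_\nu\mu|^2\le4s\,D_{\rm KL}(\nu'\|\nu).$$
The Donsker–Varadhan formula now yields $\ln\mathbb E_\nu e^{\langle u,\mu-\mathbb E_\nu\mu\rangle}\le s|u|^2$. ∎

**Lemma 5** (One Labeling Halves the Defect). *Let $Y=\mu+\xi$, where $\xi$ is $\tau$-sub-Gaussian given $\omega$. There is a finite-valued $U$, generated from $Y$ and independent randomness, such that*
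$$\mathbb E\Delta_{s+\tau^2}(\pi_U)\le\tfrac12\Delta_s(\pi).$$

*Proof.* Translate so that $\mathbb E\mu=0$, and put $t=s+\tau^2$. If $\Delta_t(\pi)\le\Delta_s(\pi)/2$, take $U$ constant.

Otherwise, let $U^*$ maximize $\Gamma_t$. Set $q_j=\Pr(U^*=j)$, $u_j=\mathbb E[\mu\mid U^*=j]/t$, and
$$\phi(y)=\ln\sum_jq_je^{\langle u_j,y\rangle-t|u_j|^2/2}.$$
Apply Jensen's inequality and then the Donsker–Varadhan formula, both conditionally on $\omega$:
$$\mathbb E\phi(Y)\ge\mathbb E\phi(\mu)\ge\mathbb E\big[\langle u_{U^*},\mu\rangle-\tfrac t2|u_{U^*}|^2\big]-I(\omega;U^*)=\Delta_t(\pi).\tag{3}$$

Generate $U$ by
$$\Pr(U=j\mid Y)=q_je^{\langle u_j,Y\rangle-t|u_j|^2/2-\phi(Y)}.$$
The expected divergence of this conditional law from $q$ is at least $I(Y;U)=I(\omega;U)+I(\xi;U\mid\omega)$. Therefore
$$\begin{aligned}\mathbb E\phi(Y)\le{}&\Big(\mathbb E\big[\langle u_U,\mu\rangle-\tfrac s2|u_U|^2\big]-I(\omega;U)\Big)\\&+\Big(\mathbb E\big[\langle u_U,\xi\rangle-\tfrac{\tau^2}2|u_U|^2\big]-I(\xi;U\mid\omega)\Big).\end{aligned}$$
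The first bracket is at most $\Gamma_s(U)$, by completing the square given $U$. The second is at most zero. To see this, condition on $\omega$, apply the Donsker–Varadhan formula against the product of the laws of $\xi$ and $U$, and use that $\xi$ is sub-Gaussian.

With (3), we obtain $\Gamma_s(U)\ge\Delta_t(\pi)>\Delta_s(\pi)/2$. Now (2) gives
$$\mathbb E\Delta_t(\pi_U)\le\mathbb E\Delta_s(\pi_U)\le\tfrac12\Delta_s(\pi).\qquad∎$$

**Proof of (b).** Consider a discrete Bayesian problem, and put $\tau^2=2\sigma^2$. First condition on all of $Y_1$. Since
$$\mathbb E|\mu-\mathbb E[\mu\mid Y_1]|^2\le\mathbb E|\mu-Y_1|^2\le d\tau^2,$$
the expected defect at level $\tau^2$ is at most $d/2$.

For $j=2,\dots,J$, apply Lemma 5 to the current posterior and $Y_j$, with $s=(j-1)\tau^2$. Keep only the resulting $U$. This is valid because $Y_j$ is independent of the earlier outputs given $\omega$. The final posterior $\hat\pi$ satisfies
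$$\mathbb E\Delta_{J\tau^2}(\hat\pi)\le d\,2^{-J}.$$

Lemma 4 supplies a $2\sigma\sqrt J$-sub-Gaussian prior $\nu$ with $D_{\rm KL}(\nu\|\hat\pi)\le\Delta_{J\tau^2}(\hat\pi)$. At each node, predict the most likely class under $\nu$. The error under $\nu$ is at most $B_m(2\sigma\sqrt J)$. By Pinsker's and Jensen's inequalities, passing from $\nu$ to $\hat\pi$ adds at most $\sqrt{d\,2^{-J-1}}$ in expectation. Lemma 2 completes the proof. ∎

**Proof of (c).** Draw independent standard Gaussian vectors $g_1,\dots,g_J$ with average $\bar g$. The vectors $Y+\sigma\sqrt J(g_j-\bar g)$ are independent with law $N(\mu_\theta,J\sigma^2I)$. Apply (b) to them. ∎

### A.5 Proof of Theorem 3

**Upper bound.** In a discrete Bayesian problem with $J=1$, let $f$ be the truth. Draw $f'$ from the posterior given $Y$, and predict $\operatorname{sign}f'$, breaking ties arbitrarily.

The pair $(f,f')$ is exchangeable, so $Z=(f-f')/2$ is a symmetric, finitely supported element of $\mathcal F_{2b}$. On $V_0$,
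$$Z=\tfrac12(Y-f')-\tfrac12(Y-f).$$
Both residuals are $\sqrt2\sigma$-sub-Gaussian. By convexity of the exponential, so is $Z|_{V_0}$. A margin error at $v$ forces $|Z_v|\ge\gamma/2$. The Bayes risk is therefore at most
$$A_m(\mathcal F_{2b};\sqrt2\sigma,\gamma/2)\le A_m(\mathcal F_{2b};\sigma,\gamma/3),$$
by (1). Apply Lemma 2.

**Lower bound under weak dependence.** Let $Z\in\mathcal F_b$ be admissible in Definition 3, and put $\kappa=\varepsilon/(2C_0)\le\frac12$. By Assumption 1, both $\kappa Z-\gamma$ and the constant $-\gamma$ lie in $\mathcal F_b$. Apply Lemma 3 to the law of $\kappa Z-\gamma$ to obtain $Y\sim N(-\gamma\mathbf 1,\sigma^2I)$.

Toss a fair coin, independent of $(Z,Y)$. On heads the truth is $\kappa Z-\gamma$, and on tails it is the constant $-\gamma$. Given the coin and the truth, the noise law lies in $\mathcal D_{\sigma,\varepsilon}$ in both cases.

Fix $v$, and let $p=\Pr(\kappa Z_v\ge2\gamma)\le\frac12$ and $q=\Pr(\hat y_v=1)$. By Lemma 3, a margin error at $v$ has probability at least
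$$\tfrac12q+\tfrac12\big(p-pq-\sqrt{pq}\big)\ge\tfrac12\big(p+\tfrac12q-\sqrt{pq}\big)\ge\tfrac14p .$$
By symmetry, $p=\frac12\Pr(|Z_v|\ge4C_0\gamma/\varepsilon)$. Average over $V_m$ and take the supremum over $Z$.

**Lower bound for $\pm1$ labels.** Let $Z,Z'$ be independent copies of an admissible element. Put $f=Z/4-\gamma$ and $f'=Z'/4-\gamma$. Given $(Z,Z')$, draw independent $\pm1$ training labels with means $(Z+Z')/4-\gamma\in[-1,1]$.

Given $f$, the labels have mean $f$ and their noise is $\sqrt{1+\sigma^2/16}$-sub-Gaussian. This parameter is at most $\sigma$ when $\sigma\ge1.1$. Moreover, $(f,Y)$ and $(f',Y)$ have the same law.

Suppose that one of $Z_v,Z'_v$ is at least $8\gamma$ and the other is at most zero. Then every prediction at $v$ is a margin error for $f$ or for $f'$. This event has probability at least $\frac12\Pr(|Z_v|\ge8\gamma)$. So the margin error under $f$ has probability at least $\frac14\Pr(|Z_v|\ge8\gamma)$. Average over $V_m$ and take the supremum over $Z$. ∎

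### A.6 Proof of Theorem 4

We first record a standard estimate.

**Lemma 6.** *Let $a\ge0$. If $Z$ is symmetric and $\mathbb Ee^{\langle u,Z\rangle}\le e^{a+\tau^2|u|^2/2}$ for all $u$, then $Z$ is $\tau\sqrt{4a+2}$-sub-Gaussian.*

*Proof.* Let $X$ be the component of $Z/\tau$ along a unit vector. Integrating $\mathbb Ee^{\lambda X}\le e^{a+\lambda^2/2}$ over $\lambda\sim N(0,\frac12)$ gives $\mathbb Ee^{X^2/4}\le e^{a+1/2}$. For $\lambda^2\le\frac12$, symmetry and Jensen's inequality give
$$\mathbb Ee^{\lambda X}\le\mathbb Ee^{\lambda^2X^2/2}\le e^{(2a+1)\lambda^2}.$$
For $\lambda^2>\frac12$, the hypothesis gives the same bound directly. ∎

Below, inner products, norms and the argument of $\Psi_P$ are restricted to $V_0$. For $h\in\mathcal F_{2b}$, let $n_m(h)$ be the fraction of $V_m$ on which $|h_v|\ge\gamma/2$. For integers $t\ge1$, define
$$E_{m,t}=\big\{h\in\mathcal F_{2b}:n_m(h)>A_m(\mathcal F_{2b};\sigma\sqrt{8t},\gamma/2)\big\}.$$

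**Step 1: a prior for each level.** Suppose $E_{m,t}$ is nonempty, and choose a finite $\sigma$-net $E'\subseteq E_{m,t}$. For every distribution $\pi$ on $E'$, some $u$ satisfies
$$\mathbb E_{h\sim\pi}\cosh\langle u,h\rangle\,e^{-\sigma^2|u|^2}>e^{t-1/2}.$$
Otherwise, draw $h\sim\pi$ and give it a random sign. By Lemma 6, with $a=t-\frac12$ and $\tau^2=2\sigma^2$, the result is $\sigma\sqrt{8t}$-sub-Gaussian. This contradicts the definitions of $A_m$ and $E_{m,t}$.

By the minimax theorem on the compact simplex over $E'$, there is a finitely supported $P_{m,t}$ such that
$$\mathbb E_{u\sim P_{m,t}}\cosh\langle u,h'\rangle\,e^{-\sigma^2|u|^2}>e^{t-1/2}\quad\text{for all }h'\in E'.$$
If $|h-h'|\le\sigma$, then
$$\cosh\langle u,h\rangle\ge e^{-\sigma|u|}\cosh\langle u,h'\rangle\ge e^{-1/2-\sigma^2|u|^2/2}\cosh\langle u,h'\rangle .$$
Hence $\Psi_{P_{m,t}}(h)>t-1$ on all of $E_{m,t}$. If $E_{m,t}$ is empty, let $P_{m,t}$ be the point mass at zero.

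**Step 2: mixing the priors.** Let $P=M^{-1}\sum_m\sum_{t\ge1}2^{-t}P_{m,t}$. Since $1-\ln2>0.3$,
$$\Psi_P(h)>0.3\,t-1-\ln M\quad\text{for all }h\in E_{m,t}.\tag{4}$$

Sub-Gaussianity gives $\mathbb Ee^{\Psi_P(\xi)}\le1$. So $\Psi_P(\xi)\le\ln(1/\delta)$ with probability at least $1-\delta$. On this event, take any $f\in\mathcal F_b$ and put $h=(f-f^*)/2\in\mathcal F_{2b}$. Because $\Psi_P$ is convex and even,
$$\Psi_P(h)\le\tfrac12\Psi_P(Y-f)+\tfrac12\Psi_P(\xi)\le\Lambda(f)-1-\ln M .$$

Take $t=\lceil\Lambda(f)/0.3\rceil\le4.5\,\Lambda(f)$. By (4), $h\notin E_{m,t}$ for every $m$. Using (1), we conclude that
$$\mathcal L^\gamma_m(\operatorname{sign}f)\le n_m(h)\le A_m\big(\mathcal F_{2b};6\sigma\sqrt{\Lambda(f)},\gamma/2\big)\le A_m\Big(\mathcal F_{2b};\sigma,\frac\gamma{12\sqrt{\Lambda(f)}}\Big).\qquad∎$$

## B Limitations of the Analysis

The results concern worst-case error in a well-specified class, with a known bound on the noise level. They do not predict the error of a particular training algorithm. We give no efficient method for computing the tournament or the prior $P$ for a neural network class.

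The lower bounds in Theorems 1 and 2 use real-valued labelings, while Theorem 3 also covers $\pm1$ labels. Theorem 3 compares widths $b$ and $2b$ and margins that differ by a constant factor, and the error can change substantially between them. Parts (a) and (b) of Theorem 2 concern different numbers of labelings, so the blind error is not an exact formula for every class.

Finally, we do not characterize the minimax error of non-convex classes under exactly independent noise. For Gaussian noise, Theorem 1 and Proposition 1 determine it only up to a factor of order $d^{1/4}$ in the noise level and a small additive error. Section 5.3 shows that this gap cannot be closed with the quantities studied here.
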